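# A Short Proof That Pearl's Calculus of Intervention Is Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof that every identifiable causal effect in a causal Bayesian network can be rewritten in observational terms by Pearl's do-calculus. The graph may contain unobservable nodes in any position, and identifiability is required only over positive observed distributions. The proof uses no identification algorithm. If the calculus cannot remove the interventions from an effect, a minimality argument gives two nested sets of nodes. We show that one and the same perturbation of the observed distribution can be produced by the mechanisms of either set. The intervention erases the perturbation in one case and preserves it in the other, so the effect is unidentifiable. The observable variables in both models are binary.

## 1 Introduction

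The identification problem asks whether the effect $P_T(S)$ of intervening on variables $T$ upon variables $S$ is determined by a causal graph and the distribution of its observable nodes. Pearl introduced three inference rules for this problem, the *do-calculus* [Pearl, 1995], and conjectured that they suffice whenever the answer is yes.

The conjecture was proved in [Huang and Valtorta, 2006b] and, for semi-Markovian graphs, in [Shpitser and Pearl, 2006]. Both proofs analyze a recursive algorithm built on the c-component decomposition of [Tian and Pearl, 2002a, Tian and Pearl, 2002b]. They show that the rules can simulate the algorithm, and that the effect is unidentifiable when the algorithm fails. The second part is the hard one. Huang and Valtorta import it from a separate paper [Huang and Valtorta, 2006a]. Shpitser and Pearl extract a pair of forests, called a hedge, build two parity models on it, and then carry the disagreement from the roots of the forests down to $S$; see also [Shpitser and Pearl, 2008]. Deterministic parity models need further work to have positive observed distributions, an issue examined for a more general identification problem in [Kivva et al., 2022]. In [Richardson et al., 2023] the algorithm is condensed to one formula, whose completeness still rests on hedges.

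Here we prove both parts from the definitions. The only result we assume is the soundness of the rules. The main simplification is an exact perturbation formula, Lemma 2, which is applied twice. The two resulting models are positive by construction and are defined on the given graph, and one sum shows that they differ on $S$ itself. There is therefore no reduction to semi-Markovian graphs, no pruning to forests, no repair of positivity, and no second construction to reach $S$.

Several ingredients come from earlier work. The cancellation of hidden signs over a connected set is the parity idea of Shpitser and Pearl, and the sets in Theorem 1 play the role of their hedge. Lemmas 4 and 5 are forms of two lemmas of Tian and Pearl, which both 2006 proofs derive from the rules. Closest to our construction is [Evans, 2018], which uses perturbations on connected sets to compute the tangent cone of a hidden variable model at the uniform distribution. Our Lemma 1 is the argument of his Lemma 3.7, and our choice of a minimal set parallels his Proposition 3.6. What we add is the exact formula, valid under all interventions and around a nonuniform base model, and the proof of unidentifiability obtained from it.

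Section two fixes notation and section three states the rules. Section four constructs the two models, section five proves completeness, and section six concludes.

## 2 Definitions and Notations

Let $G$ be a directed acyclic graph whose nodes are divided into a set $N$ of observable nodes and a set $U$ of unobservable, or *hidden*, nodes. A *model* on $G$ gives each node $V$ a finite state space and a conditional distribution $P(v\mid pa(V))$ given its parents. Lower case letters denote values. If $n$ is a value of $N$ and $A\subseteq N$, then $a$ and $n\setminus a$ are its restrictions to $A$ and $N\setminus A$.

Following Tian and Pearl, we write $Q[A]$ for the distribution of $A$ under intervention on all other observable nodes. It is the following function of $n$:

$$Q[A]=P(a\mid do(n\setminus a))=\sum_{u}\ \prod_{V\in A\cup U}P(v\mid pa(V)). \tag{1}$$

Thus $Q[N]=P(n)$ and $Q[\emptyset]=1$. For disjoint $S,T\subseteq N$, the causal effect $P_T(S)$ is the family of probabilities $P(s\mid do(t))$ obtained by marginalizing $Q[N\setminus T]$.

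A model is *positive* if $P(n)>0$ for all $n$. By (1) we have $Q[A]\ge P(n)$, so all conditional probabilities of observable variables used below are defined in a positive model.

**Definition 1** The effect $P_T(S)$ is *identifiable* from $G$ if any two positive models on $G$ with the same distribution $P(n)$ have the same $P(s\mid do(t))$ for all $s$ and $t$.

We also need some graphical terms. A *hidden path* is a directed path with at least one edge whose interior nodes, if any, are all hidden. Let $V,V'$ be distinct observable nodes.

- $V'$ *feeds* $V$, or is an *input* of $V$, if there is a hidden path from $V'$ to $V$.
- $V$ and $V'$ are *linked* if some hidden node has hidden paths to both.

These relations are the directed and bidirected edges of the usual latent projection, but we use no theorem about projections.

A set $H\subseteq N$ is *connected* if it is nonempty and the links between its members form a connected graph on $H$. The *components* (c-components) of a set are its maximal connected subsets. A *sink* of $H$ is a member of $H$ that feeds no member of $H$. A subset $A\subseteq F$ is *ancestral in $F$* if no node of $F\setminus A$ feeds a node of $A$.

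We fix a topological order $<$ of $G$. The inputs of a node precede it in this order.

## 3 Graphical Criteria

A bar over a set in the subscript of $G$ means that the arrows into that set are deleted, and a bar under it means that the arrows out of it are deleted. An interior node of a path or walk is a *collider* if both adjacent edges point into it. A walk may repeat nodes, and each occurrence is classified separately. A path is *open* given a set $K$ if its non-colliders lie outside $K$ and each of its colliders is in $K$ or has a descendant in $K$. We write $(Y\perp Z\mid K)_{G'}$ if $G'$ has no path between $Y$ and $Z$ that is open given $K$.

**Theorem** (*Soundness of the do-calculus*) [Pearl, 1995] *For disjoint $X,Y,Z,W\subseteq N$, the following hold in every positive model on $G$.*

Rule 1:
$$P(y\mid do(x),z,w)=P(y\mid do(x),w)\quad\text{if }(Y\perp Z\mid X\cup W)_{G_{\overline X}}. \tag{2}$$

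Rule 2:
$$P(y\mid do(x,z),w)=P(y\mid do(x),z,w)\quad\text{if }(Y\perp Z\mid X\cup W)_{G_{\overline X\underline Z}}. \tag{3}$$

Rule 3:
$$P(y\mid do(x,z),w)=P(y\mid do(x),w)\quad\text{if }(Y\perp Z\mid X\cup W)_{G_{\overline X,\overline{Z(W)}}}. \tag{4}$$

*Here $Z(W)$ consists of the nodes of $Z$ with no descendant in $W$ in $G_{\overline X}$.*

An expression is *reducible* if it can be turned into an expression in the observed distribution alone by finitely many applications of these rules and of standard probability manipulations (marginalization, conditioning and the chain rule). Sums, products and quotients of reducible expressions are reducible. We call a set $A\subseteq N$ reducible if $Q[A]$ is. In particular, $N$ and $\emptyset$ are reducible.

By soundness, a reducible effect is identifiable. Completeness is the converse.

## 4 A Sufficient Condition for Unidentifiability

In this section all observable variables take the values $\pm1$. A *monomial* is a product of distinct variables, possibly empty. Every real function of such variables is a unique linear combination of monomials in them.

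For $H\subseteq N$, call a function *$H$-odd* if it depends only on the nodes of $H$ and their inputs, and changes sign whenever the value of any one sink of $H$ is flipped. Equivalently, each monomial in its expansion uses only those variables and contains every sink of $H$.

**Lemma 1** *Every $H$-odd monomial can be written as $\prod_{V\in H}e_V$, where $e_V$ is $v$ times a monomial in the inputs of $V$.*

*Proof*: Multiply the monomial by $\prod_{V\in H}v$ and cancel squares. The sinks of $H$ disappear, so each remaining variable feeds some node of $H$. Assign it to one such node, and let $e_V$ be $v$ times the variables assigned to $V$. □

The next lemma says that a connected set $H$ can produce any small $H$-odd perturbation, in such a way that intervening on any node of $H$ erases it.

**Lemma 2** *For each $V\in N$, let $p_V$ be a strictly positive conditional distribution of $V$ given its inputs. Let $H$ be connected and let $\varphi$ be $H$-odd. For every sufficiently small $\varepsilon>0$ there is a positive model on $G$ in which, for all $A\subseteq N$,*

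$$Q[A]=\prod_{V\in A}p_V+\begin{cases}\varepsilon\,\varphi\prod_{V\in A\setminus H}p_V&\text{if }H\subseteq A,\\[2pt] 0&\text{otherwise.}\end{cases} \tag{5}$$

*Proof*: Expand $\varphi$ in monomials, apply Lemma 1 to each, and absorb each coefficient into one factor. This gives

$$\varphi=\sum_{k=1}^m\ \prod_{V\in H}g_{V,k}, \tag{6}$$

where $g_{V,k}$ is $v$ times a function of the inputs of $V$.

For each link $\ell$ within $H$ and each $k$, let an independent uniform sign $r_{\ell,k}$ be generated at a hidden node with hidden paths to both ends of $\ell$. The value of each hidden node is the list of the signs it generates and the values of all its parents. An observable node can then read its inputs, and the signs of its links, from the values of its parents. For fixed $n$, the sum over $u$ in (1) is an average over the signs.

Give each $V\in N\setminus H$ the conditional distribution $p_V$, and give each $V\in H$ the conditional distribution

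$$p_V+\varepsilon^{1/|H|}\sum_{k=1}^m g_{V,k}\prod_{\ell\ni V}r_{\ell,k}. \tag{7}$$

This sums to one over $v$, because $\sum_v g_{V,k}=0$. It is strictly positive for small $\varepsilon$, so the model is positive.

Now multiply out the product of these distributions over $V\in A$. A term is specified by disjoint sets $H_1,\dots,H_m\subseteq A\cap H$, where the nodes of $H_k$ contribute the summand with index $k$ and all other nodes contribute $p_V$. The sign $r_{\ell,k}$ occurs once for each end of $\ell$ in $H_k$. The term therefore averages to zero if some link within $H$ has exactly one end in some $H_k$. Since $H$ is connected, only terms in which each $H_k$ is $\emptyset$ or $H$ survive. These are $\prod_{V\in A}p_V$ and, if $H\subseteq A$, the terms

$$\varepsilon\prod_{V\in H}g_{V,k}\prod_{V\in A\setminus H}p_V,\qquad k=1,\dots,m.$$

Adding them and using (6) gives (5). □

**Theorem 1** *Let $S\subseteq D\subseteq N$, with every sink of $D$ in $S$. Let $C\subseteq F\subseteq N$ be connected sets, with every sink of $F$ in $C$. If $C\subseteq D$ and $F\not\subseteq D$, then there are two positive models on $G$, with binary observable variables, that agree on $P(n)$ and disagree on $\sum_{d\setminus s}Q[D]$.*

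*Proof*: The monomial $\prod_{V\in S}v$ is $D$-odd, so Lemma 1 gives

$$\prod_{V\in S}v=\prod_{V\in D}e_V. \tag{8}$$

Put $p_V=\frac12+\frac14e_V$ for $V\in D$, and $p_V=\frac12$ for the other observable nodes. For $H=C$ and for $H=F$, define

$$\varphi_H=\prod_{V\in C}e_V\prod_{V\in H\setminus C}p_V. \tag{9}$$

A sink $V$ of $H$ lies in $C$, and its value occurs in (9) only in the factor $e_V$. Hence $\varphi_H$ is $H$-odd. Let $M_C$ and $M_F$ be the two models given by Lemma 2, with a common $\varepsilon$.

By (5) with $A=N$, both have the observed distribution

$$P(n)=\prod_{V\in N}p_V+\varepsilon\prod_{V\in C}e_V\prod_{V\in N\setminus C}p_V. \tag{10}$$

Since $D$ contains $C$ but not $F$, (5) with $A=D$ gives

$$Q^{M_C}[D]-Q^{M_F}[D]=\varepsilon\prod_{V\in C}e_V\prod_{V\in D\setminus C}p_V. \tag{11}$$

Multiply (11) by (8), use $e_V^2=1$, and sum over $d$:

$$\sum_d\Big(\prod_{V\in S}v\Big)\big(Q^{M_C}[D]-Q^{M_F}[D]\big)=\varepsilon\sum_d\prod_{V\in D\setminus C}e_Vp_V=\varepsilon\,2^{|C|-|D\setminus C|}. \tag{12}$$

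For the last equality, sum out the nodes of $D$ from last to first. Each node of $C$ contributes a factor $2$, and each other node contributes $\sum_v(\frac12e_V+\frac14)=\frac12$.

The right side of (12) is nonzero, and the multiplier $\prod_{V\in S}v$ depends only on $s$. So the two marginals on $S$ differ. □

## 5 Completeness of the Three Inference Rules

It remains to show that an irreducible effect supplies the sets required by Theorem 1. Each application of a rule below involves all the observable nodes, which makes its condition easy to check. We use the familiar description of d-connection by walks, as in [Shachter, 1998].

**Lemma 3** *Let $N$ be the disjoint union of $X,Y,Z,W$, and let $G'$ be obtained from $G_{\overline X}$ by deleting any arrows. If $(Y\perp Z\mid X\cup W)_{G'}$ fails, then $G'$ has a walk from $Z$ to $Y$ on which every interior node is either a collider in $W$ or a hidden non-collider.*

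*Proof*: Take an open path from $Z$ to $Y$. At each collider outside $X\cup W$, insert a detour along a shortest directed path to $X\cup W$ and back. On the resulting walk, an interior node is a collider exactly when it lies in $X\cup W$. Keep a segment that runs from $Z$ to $Y$ and has no interior node in $Y\cup Z$. No collider lies in $X$, since no arrow enters $X$. □

**Lemma 4** *If $A$ is ancestral in $F\subseteq N$, then rule 3 gives*

$$Q[A]=P(a\mid do(n\setminus f))=\sum_{f\setminus a}Q[F]. \tag{13}$$

*In particular, if $F$ is reducible, so is $A$.*

*Proof*: The second equality is marginalization. The first is rule 3 with $X=N\setminus F$, $Y=A$, $Z=F\setminus A$ and $W=\emptyset$. If the condition of the rule failed, Lemma 3 would give a walk from $Z$ to $A$ with hidden interior and no colliders. The arrows into $Z$ have been deleted, so this walk is directed from $Z$ to $A$. Then a node of $F\setminus A$ feeds a node of $A$, a contradiction. □

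**Lemma 5** *Let $F\subseteq N$ be the disjoint union of $A$ and $B$, with no link between $A$ and $B$. Then $F$ is reducible if and only if both $A$ and $B$ are.*

*Proof*: For $V\in E\subseteq N$, let $E_{<V}$ be the set of nodes of $E$ before $V$, let $E_{\le V}=E_{<V}\cup\{V\}$, and put

$$q_V[E]=P(v\mid do(n\setminus e_{\le V}),\,e_{<V}). \tag{14}$$

The set $E_{\le V}$ is ancestral in $E$. Apply the first equality of (13) to it, and divide each side by its sum over $v$. This gives $q_V[E]=P(v\mid do(n\setminus e),e_{<V})$. So $q_V[E]$ is a quotient of marginals of $Q[E]$, and $Q[E]=\prod_{V\in E}q_V[E]$ by the chain rule. Hence $E$ is reducible if and only if all its factors $q_V[E]$ are.

By the symmetry between $A$ and $B$, it now suffices to derive

$$q_V[A]=q_V[F]\qquad\text{for }V\in A. \tag{15}$$

This is rule 2 with $X=N\setminus F_{\le V}$, $Y=\{V\}$, $Z=B_{<V}$ and $W=A_{<V}$. Suppose the condition of the rule fails. Take the walk of Lemma 3 and cut it at its colliders. Each piece has its ends in $F_{\le V}$, a hidden interior, and no colliders.

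Each piece has arrowheads at both ends. At an end in $W$ this holds because the node is a collider of the walk. At the end in $Z$ it holds because the arrows out of $Z$ have been deleted. At $V$ it holds because the last piece would otherwise be a directed path from $V$ to an earlier node.

Each piece therefore consists of two hidden paths from a common hidden node, so its ends are equal or linked. The walk starts in $B$ and ends in $A$, so some link joins $B$ to $A$, a contradiction. □

We can now prove the main result.

**Theorem 2** *Let $G$ be any causal graph and let $S,T\subseteq N$ be disjoint. If $P_T(S)$ is identifiable from $G$, then the rules of the do-calculus and standard probability manipulations transform $P(s\mid do(t))$ into an expression in the observed distribution alone.*

*Proof*: Let $D$ be obtained from $S$ by repeatedly adding nodes of $N\setminus T$ that feed a node already present, until none is left to add. Then $D$ is ancestral in $N\setminus T$, and every sink of $D$ lies in $S$. By Lemma 4,

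$$P(s\mid do(t))=\sum_{d\setminus s}P(d\mid do(t))=\sum_{d\setminus s}Q[D]. \tag{16}$$

Suppose that $P(s\mid do(t))$ is not reducible. Then $D$ is not reducible, and by Lemma 5 some component $C$ of $D$ is not reducible. Since $N$ is reducible, we can choose a minimal reducible set $F\supseteq C$. It has three properties.

(i) *$F$ is connected.* Otherwise, by Lemma 5, its component containing $C$ would be a smaller reducible set.

(ii) *Every sink of $F$ lies in $C$.* If $V$ were a sink outside $C$, then $F\setminus\{V\}$ would contain $C$ and be ancestral in $F$, hence reducible by Lemma 4.

(iii) *$F\not\subseteq D$.* We have $F\ne C$, since only one of them is reducible. Thus $F$ is a connected set properly containing $C$, while $C$ is a maximal connected subset of $D$.

By Theorem 1 and (16), there are two positive models that agree on $P(n)$ and disagree on $P_T(S)$. So $P_T(S)$ is not identifiable. □

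## 6 Conclusion

We have proved that the do-calculus is complete for causal effects in arbitrary causal Bayesian networks, using one perturbation formula, one form of each of rules 2 and 3, and one choice of a minimal set. Rule 1 is never needed, in agreement with [Huang and Valtorta, 2006b].

The proof also covers the case in which the observable state spaces are fixed in advance, each with at least two elements. Map each state space onto $\{-1,1\}$. In the two models of Theorem 1, let each observable node draw its sign as before and then draw a uniform value with that sign, and let its children read only the sign. The models remain positive and agree on $P(n)$, and they still differ on the distribution of the signs of $S$ under intervention. As in Definition 1, no bound is placed on the state spaces of the hidden nodes.
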